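# Approximations for feedback sets in digraphs with an excluded minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feedback arc set of a directed graph is the complement of an acyclic subgraph. We consider digraphs whose underlying undirected graph excludes a fixed minor $H$. Our main result is a polynomial algorithm that finds, for arbitrary nonnegative weights, a feedback arc set whose weight is within a factor $C_H$ of the minimum. Here $C_H$ depends only on $H$. The same holds for weighted feedback vertex sets. Constant factors were previously known for graphs of bounded genus.

*Keywords:* Approximation algorithms; Feedback arc set; Acyclic subgraph; Graph minors

## 1. Introduction

Let $G=(V,A)$ be a directed graph with nonnegative arc weights. The *minimum feedback arc set problem* asks for a lightest set of arcs that meets every directed cycle. The remaining arcs form a *maximum acyclic subgraph*. In the *feedback vertex set problem*, the weights are on the vertices and vertices are removed. Both problems are NP-hard [14].

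The arc problem can be solved exactly in planar graphs [9,15] and in graphs with no $K_{3,3}$ minor [18]. Both problems can be solved exactly when the treewidth is bounded [3].

Hassin and Rubinstein [13] analyzed several approximations for the maximum acyclic subgraph. They listed the planar and $K_{3,3}$-free cases, and pointed out that no bounded ratio was known for the minimization version. For general digraphs the ratio $O(\log n\log\log n)$, $n=|V|$, was obtained in [8,21]. A constant ratio is excluded by the Unique Games Conjecture [12], and a recent preprint excludes it assuming only $\mathrm P\ne\mathrm{NP}$ [17]. This leaves the question of how far beyond the two exactly solvable classes a bounded ratio extends.

Goemans and Williamson [10] gave a constant ratio for feedback vertex sets in planar digraphs, and Berman and Yaroslavtsev [2] obtained the ratio 2.4. The closest result to ours is that of Sun [22], who obtained the ratio $O(g)$ for graphs of orientable genus $g$. These algorithms are analyzed against the linear program for covering cycles. We know of no published constant ratio for an arbitrary excluded minor. The usual tool for such graphs, the partitioning scheme of Klein, Plotkin and Rao, fails in its natural directed form [20]. The linear program itself is also too weak (Example 16).

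In this paper we show that, for every fixed graph $H$, both weighted problems have a polynomial time constant-factor approximation when the underlying undirected graph has no $H$ minor (Theorem 14). Given the hardness result of [17], and unless $\mathrm P=\mathrm{NP}$, this determines the minor-closed classes with a bounded ratio: they are all of them except the class of all graphs. The constant is large, and we make no attempt to optimize it.

We use the structure theorem of Robertson and Seymour [19], and two further results. The first is that constant-factor approximability survives gluing graphs along small cliques, however deeply the gluing is nested (Theorem 3). Its proof is a local-ratio argument in the sense of Bar-Yehuda and Even [1]. The second is an exact algorithm for an acyclic digraph on a fixed surface with a bounded number of vortices attached (Theorem 12). It borrows the recursion over boundary intervals from Erickson, Monma and Veinott [7], and the idea of recording only the topological class of a cut from work on multicuts in surfaces [4]. Dynamic programming along a vortex was used for a different problem in [16].

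## 2. Permutations and decompositions

We treat the two problems together. An *element* is a vertex or an arc. In an *instance*, each arc has a nonnegative integer weight, and each vertex has a nonnegative integer weight or weight $\infty$. Loops and parallel arcs are allowed. A *feedback set* is a set of elements that meets every directed cycle, and $OPT$ is its minimum weight.

The feedback arc set problem is the case where all vertex weights are infinite. We call this an *arc instance*. For the vertex problem, give each arc the weight of its tail; a chosen arc can then be replaced by its tail.

A set $F$ *covers* an arc if it contains the arc or one of its ends. Thus $F$ is a feedback set if and only if there is a permutation $\pi$ of $V$ such that $F$ covers every arc $(u,v)$ with $\pi(u)\ge\pi(v)$. Throughout, $F^*$ is an optimal feedback set and $\pi$ is such a permutation for it.

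Consider a rooted tree decomposition of the underlying graph, with bags $B_r$. Let $S_r$ be the intersection of $B_r$ with the bag of the parent of $r$; at the root it is empty. The *adhesion* is $\max_r|S_r|$. The *torso* of $r$ is the graph induced by $B_r$, with $S_r$ and the sets $S_c$ of the children $c$ of $r$ made into cliques.

An *$h$-almost embedding* of a graph consists of at most $h$ vertices, called *apices*, and a representation of the rest of the graph as an edge-disjoint union $G_0\cup G_1\cup\dots\cup G_q$, $0\le q\le h$, with the following properties.

- $G_0$ is drawn without crossings on a closed surface of Euler genus at most $h$. The surface contains $q$ disjoint closed discs, which $G_0$ meets only in vertices on their boundaries.
- The *vortices* $G_1,\dots,G_q$ are vertex-disjoint. The vertices common to $G_j$ and $G_0$ are those on the boundary of the $j$th disc. They are called *terminals*.
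- If $t_1,\dots,t_p$ are the terminals of $G_j$ in cyclic order, then $G_j$ has a path decomposition $Q_1,\dots,Q_p$ with $t_i\in Q_i$ and $|Q_i|\le h$.

**Theorem 1** ([19]; for the algorithm see [5,11]). *For every graph $H$ there are an integer $h\ge1$ and a polynomial algorithm with the following property. Given a graph with no $H$ minor, it computes a tree decomposition of adhesion at most $h$ and an $h$-almost embedding of each torso.*

## 3. Reducing the weights

Suppose that we have a tree decomposition of adhesion at most $h$, and an $\alpha$-approximation for instances whose underlying graph is a subgraph of a torso. It is not enough to solve the torsos one after another. We might pay at every level of the tree, while a single element far below meets the cycles of all these levels. Therefore, whenever we pay for the cycles of a node, we also pay the same amount toward each cut that its ancestors may need.

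An element *belongs* to the highest node whose bag contains it; for an arc, the bag must contain both ends. Let $O_r$ be the set of elements that belong to $r$. Let $E_r$ be the set of elements that belong to $r$ or to a descendant of $r$. The vertices in $O_r$ are those of $B_r\setminus S_r$.

An *$r$-path* is a directed walk with at least one arc, whose ends are in $S_r$ and whose arcs and inner vertices are in $E_r$. For $X,Y\subseteq S_r$, not necessarily disjoint, an *$(X,Y)$-cut at $r$* is a subset of $E_r$ that meets every $r$-path from $X$ to $Y$.

The algorithm maintains *current weights*, initially the given ones. Let $\mu_r(X,Y)$ be the minimum current weight of an $(X,Y)$-cut at $r$. It is finite, and a minimum cut can be found by a maximum flow computation, with separate source and sink copies of the vertices of $S_r$.

If a vertex is in $E_c$, then every arc at this vertex is in $E_c$ and has its other end in $E_c\cup S_c$. This gives the following fact.

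$(*)$ *Suppose that a directed walk has its ends in $B_r$, and its arcs and inner vertices in $E_r$. Its visits to $B_r$ split it into pieces, each of which is an arc of $O_r$ or a $c$-path for a child $c$ of $r$.*

**Algorithm 2.** Execute Steps 1–3 for each node $r$, taking children before their parents. Then output all elements of current weight zero.

1. Form an instance $L_r$ on the vertices $B_r\setminus S_r$. It contains the arcs of $O_r$ between these vertices. For each child $c$ and all $u,v\in S_c\setminus S_r$, including $u=v$, it also contains a *virtual arc* $(u,v)$ of weight $\mu_c(\{u\},\{v\})$. Keep a minimum cut for each virtual arc.
2. Apply the $\alpha$-approximation to $L_r$, and let $\beta_r$ be the weight of its solution. Set to zero the current weights of the chosen elements of $O_r$, and of all elements in the cuts of the chosen virtual arcs.
3. For each pair $X,Y\subseteq S_r$ in turn, find a minimum $(X,Y)$-cut at $r$. Decrease the current weights of its elements by a total of $\min\{\beta_r,\mu_r(X,Y)\}$, keeping them nonnegative integers.

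Apart from loops and parallel arcs, $L_r$ is a subgraph of the torso. If $G$ is an arc instance, so is $L_r$.

**Theorem 3.** *Algorithm 2 outputs a feedback set of weight at most $\alpha h^2(4^h+1)\,OPT$.*

**Proof.** Consider a directed cycle, and let $r$ be the lowest node such that the cycle lies in $E_r$. The cycle avoids $S_r$. It visits $B_r$, since otherwise it would lie in $E_c$ for one child $c$. By $(*)$ it defines a directed cycle of $L_r$. Hence one of its elements has weight zero after Step 2 at $r$, and the output is a feedback set.

The weight of the output is at most the total decrease of the weights, which is at most $(4^h+1)\sum_r\beta_r$. Put $\kappa=\alpha h^2$. It remains to show that $\sum_r\beta_r\le\kappa\,OPT$.

Let $w$ denote the original weights. Define
$$\Delta_r=w(F^*\cap E_r)-\frac1\kappa\sum_s\beta_s,$$
where $s$ ranges over $r$ and its descendants. For a real number $\theta$, let
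$$X_r(\theta)=\{u\in S_r\setminus F^*:\pi(u)\ge\theta\},\qquad Y_r(\theta)=\{u\in S_r\setminus F^*:\pi(u)\le\theta\}.$$
We prove by induction that, once $r$ has been processed,
$$\mu_r\bigl(X_r(\theta),Y_r(\theta)\bigr)\le\Delta_r\quad\text{for all }\theta. \tag{1}$$
At the root this gives $\Delta_r\ge0$, which is the required inequality.

Assume (1) for the children $c$ of $r$, and put
$$b=w(F^*\cap O_r)+\sum_c\Delta_c .$$
Then $\Delta_r=b-\beta_r/\kappa$. We bound two quantities in terms of $b$.

First, take the elements of $F^*\cap O_r$ that occur in $L_r$. Add the virtual arcs $(u,v)$ with $u,v\notin F^*$ and $\pi(u)\ge\pi(v)$. This is a feedback set of $L_r$. A child $c$ contributes at most $h^2$ virtual arcs. Each of them has weight at most $\Delta_c$, by (1) with $\theta=\pi(u)$. Hence $L_r$ has a feedback set of weight at most $h^2b$. It follows that $\beta_r\le\kappa b$, and so $\Delta_r\ge0$.

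Second, fix $\theta$. Take $F^*\cap O_r$ together with a minimum $(X_c(\theta),Y_c(\theta))$-cut at each child $c$. The current weight of this set is at most $b$. We claim that it is an $(X_r(\theta),Y_r(\theta))$-cut at $r$.

Consider an $r$-path from $X_r(\theta)$ to $Y_r(\theta)$ that avoids $F^*\cap O_r$. None of its vertices in $B_r$ is in $F^*$. Split it as in $(*)$, and take the first piece that ends at a vertex $v$ with $\pi(v)\le\theta$. This piece starts at a vertex $u$ with $\pi(u)\ge\theta$. It cannot be an arc of $O_r$, since $F^*$ would not cover that arc. So it is a $c$-path from $X_c(\theta)$ to $Y_c(\theta)$ for some child $c$, and it meets the cut at $c$. This proves the claim.

Weights never increase. Therefore, after Step 3,
$$\mu_r\bigl(X_r(\theta),Y_r(\theta)\bigr)\le\max\{0,\;b-\beta_r\}\le\Delta_r .\qquad\square$$

The factor $\kappa$ enters only the first of the two bounds. The second loses nothing, which is why the error does not grow with the depth of the tree.

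## 4. Surfaces

A function $\phi$ on the oriented edges of a graph is a *tension* if $\phi(u,v)=x(v)-x(u)$ for some function $x$ on the vertices. We use the standard tree–cotree decomposition [6] in the following form.

**Lemma 4.** *Let a connected graph be cellularly embedded in a surface of Euler genus $g$. Obtain $K$ by identifying $q\ge1$ of its vertices, and let $T$ be a spanning tree of $K$. Then the dual graph has a spanning tree $D$ that uses no edge of $T$, and exactly $g+q-1$ edges are in neither tree. A function $\phi$ is a tension of $K$ if and only if its signed sum is zero around each face, and around the fundamental cycle in $T$ of each of these $g+q-1$ edges.*

**Proof.** An edge cut of the dual is a sum modulo 2 of face boundaries. It has even degree at every vertex of $K$, so a nonempty one is not contained in $T$. Hence $D$ exists. The count follows from Euler's formula.

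The conditions on $\phi$ are clearly necessary. Suppose that they hold, and subtract a tension so that $\phi$ vanishes on $T$. Then $\phi$ vanishes on the $g+q-1$ extra edges. Removing the leaves of $D$ one at a time, and using the condition for each removed face, shows that it vanishes on $D$. $\square$

A constant ratio on surfaces is known from [22]. For arc instances we give a short direct proof.

Loops must be removed in any case, and components can be treated separately. So let $G$ be connected and loopless, with $m$ arcs, and cellularly embedded in an orientable surface of Euler genus $g$. Let $G^*$ be its dual digraph. A function on the arcs has zero sum around every face exactly when it is a circulation in $G^*$. The *class* $\eta(\phi)\in\mathbb R^g$ of a circulation $\phi$ is the vector of its sums around the $g$ cycles of Lemma 4, with $q=1$. The tensions of $G$ are the circulations of class zero.

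A *route* is a closed walk of at most $m$ steps in $G^*$, which may traverse arcs in either direction. Its *cost* is the total weight of its backward steps. It defines a circulation, whose class lies in $\{-m,\dots,m\}^g$.

A *dijoin* is a set of arcs that meets every directed cut. Equivalently, adding the reverses of these arcs makes the digraph strongly connected. A dijoin of minimum weight can be found in polynomial time [9].

**Algorithm 5.**

1. Find a dijoin $J$ of minimum weight in $G^*$. For each arc outside $J$, take a cycle through it that traverses only arcs of $J$ backward. Let $\phi$ be the sum of the circulations of these cycles.
2. For each class, find a cheapest route of that class, if there is one.
3. Choose at most $g$ of these routes, of minimum total cost, such that $-\eta(\phi)$ is a nonnegative combination of their classes. Output $J$ and the arcs traversed backward by the chosen routes.

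Step 2 is a shortest path computation whose states record the current face, the number of steps and the partial sums. For fixed $g$ the algorithm is polynomial.

**Theorem 6.** *Algorithm 5 outputs a feedback arc set of weight at most $(g+1)\,OPT$.*

**Proof.** The tension $\tau(u,v)=\pi(v)-\pi(u)$ is nowhere zero, and it is negative only on $F^*$. Since it is a circulation in $G^*$, every directed cut contains an arc on which it is negative. So $F^*$ is a dijoin, and $w(J)\le OPT$.

For large $\rho$, the circulation $\rho\tau-\phi$ has the same signs as $\tau$. It is therefore a nonnegative combination of simple cycles that traverse only arcs of $F^*$ backward. Each of these is a route of cost at most $OPT$. The class of $\rho\tau-\phi$ is $-\eta(\phi)$. By Carathéodory's theorem, $g$ of the cycles suffice to represent this class. Thus Step 3 has a solution of cost at most $g\,OPT$.

Finally, add to $\phi$ the nonnegative combination found in Step 3. The result has class zero, so it is a tension. It is positive on every arc outside the output, and hence these arcs contain no directed cycle. $\square$

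**Corollary 7.** *For fixed $h$, instances drawn on a surface of Euler genus at most $h$ have a polynomial $O(h)$-approximation.*

**Proof.** Suppose first that the surface is orientable. For arc instances apply Theorem 6. For other instances we use Sun's theorem [22, Theorem 1]: for fixed orientable genus $g\ge1$, minimum weight directed feedback vertex set has a polynomial $O(g)$-approximation. To apply it, subdivide each arc by a vertex that carries its weight. Replace an infinite vertex weight by the total weight of the incident arcs, and exchange such a vertex for those arcs if it is chosen.

If the surface is not orientable, lift the instance to the orientable double cover, whose Euler genus is less than $2h$. The preimage of $F^*$ is a feedback set of weight $2\,OPT$. Conversely, the projection of a feedback set of the lifted instance is a feedback set of $G$, because the preimage of a directed cycle is a union of directed cycles. $\square$

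## 5. Vortices

In this section $G$ has an $h$-almost embedding with no apices and with $q\ge1$ vortices, and **$G_0$ is acyclic**. We compute an optimal feedback set.

Let $\hat G=G_1\cup\dots\cup G_q$. Merge parallel arcs of $\hat G$, adding their weights. Remove the interiors of the discs, and triangulate the remaining surface so that $G_0$ is drawn along edges. After two barycentric subdivisions the triangulation is simplicial, and no two original vertices are adjacent.

Each arc of $G_0$ has now become a directed path, and we give its weight to every arc of this path. All new vertices are added to $G_0$ with weight $\infty$. A new vertex on the boundary of a disc becomes a terminal. Its bag consists of itself and the bag of the preceding old terminal. These changes do not affect the problem.

List the terminals as $t_1,\dots,t_N$, disc by disc. Their bags $Q_1,\dots,Q_N$ form a path decomposition of $\hat G$, with $|Q_i|\le h+1$. Assign each arc of $\hat G$ to one bag that contains its ends.

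Fill each disc by joining a new central vertex to its terminals, and identify the $q$ centres into one vertex $z$. Call the resulting graph $K$. The edges $s_i=(z,t_i)$ are the *spokes*. Edges of $K$ that are neither spokes nor arcs of $G_0$ are oriented arbitrarily. Neither they nor the spokes are arcs of $G$.

By Lemma 4, there is a $\{0,\pm1\}$ matrix $C$ such that $\phi$ is a tension of $K$ exactly when $C\phi=0$. It has a column $C_e$ for each edge, a row for each triangle, and at most $2h$ further rows.

We will see that every vertex of $G_0$ may be placed at the position of some terminal. A *labelled edge* $(e,a,b)$ consists of an edge $e$ of $K$, not a spoke, and two terminals $a,b$. It records the guess that the tail of $e$ is placed with $a$ and its head with $b$. We do not check that these guesses agree at the vertices. We check only the linear equations given by $C$.

A *partial solution* consists of:

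- a set $I\subseteq\{1,\dots,N\}$ and a multiset $M$ of labelled edges;
- a linear order $\prec$ on the set $U$ formed by the bags $Q_i$, $i\in I$, and the labels that occur in $M$;
- a set $F$ of elements of $G$, of finite weight.

We require that $F$ cover every arc $(u,v)$ with $v\preceq u$ that is assigned to a bag $Q_i$, $i\in I$. We also require that it cover every arc $e$ of $G_0$ for which some $(e,a,b)\in M$ has $b\prec a$.

The *weight* of a partial solution is $w(F)$, and its *size* is $|I|+|M|$. Its *defect* is the matrix
$$d=\sum_{i\in I}C_{s_i}\mathbf 1_{t_i}+\sum_{(e,a,b)\in M}C_e(\mathbf 1_b-\mathbf 1_a),$$
where $\mathbf 1_a$ is the unit row vector, indexed by the terminals, with its 1 at $a$. A partial solution is *complete* if $I=\{1,\dots,N\}$ and $d=0$.

**Lemma 8.** *The set $F$ of a complete partial solution is a feedback set.*

**Proof.** Here $U=V(\hat G)$. Let $\sigma(v)$ be the rank of $v$ in $\prec$. Put $\phi(s_i)=\sigma(t_i)$. For every other edge $e$, let $\phi(e)$ be the sum of $\sigma(b)-\sigma(a)$ over all $(e,a,b)\in M$.

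Then $C\phi$ is the product of $d$ with the vector of ranks of the terminals, so it is zero. Hence $\phi$ is the tension of a function $x$ with $x(z)=0$, and $x=\sigma$ on the terminals. Extend $x$ by $\sigma$ to all of $\hat G$.

Along an uncovered arc of $G_0$ the function $x$ does not decrease. Along an uncovered arc of $\hat G$ it strictly increases. A directed cycle of uncovered arcs would therefore lie in $G_0$, which is acyclic. $\square$

A *signature* of a partial solution is a tuple
$$(I,\ |M|,\ d,\ W,\ \prec|_W,\ Y),$$
where $Y\subseteq F$, and $W\subseteq U$ satisfies $U=W\cup\bigcup_{i\in I}Q_i$. One partial solution has many signatures, and each of them determines $U$.

Let $k=336h^2$. A signature is *small* if $I$ is a union of at most $k$ intervals, $|W|,|Y|\le k$, the defect has at most $k$ nonzero entries, and the size is at most $|E(K)|$. The entries of $d$ are integers of absolute value at most $|M|+1$. So there are only polynomially many small signatures.

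Two partial solutions, with given signatures, can be *joined* if
$$I_1\cap I_2=\emptyset,\qquad U_1\cap U_2\subseteq W_1\cap W_2,$$
and we are given a linear order $\prec^*$ on $W_1\cup W_2$ that extends $\prec_1|_{W_1}$ and $\prec_2|_{W_2}$.

Two linear orders that agree on their common vertices have a common extension. Apply this to $\prec_1$ and $\prec^*$, and then to the result and $\prec_2$. We obtain an order on $U_1\cup U_2$ that extends all three. The *join* has this order, the sets $I_1\cup I_2$ and $F_1\cup F_2$, and the multiset sum of $M_1$ and $M_2$. It is a partial solution with defect $d_1+d_2$.

An *atom* is a partial solution of size one, of either of two kinds. If $I=\{i\}$, then $F$ may use only vertices of $Q_i$ and arcs assigned to $Q_i$. If $M$ is a single labelled edge, then $F$ may use only that edge and its ends.

**Algorithm 9.** Keep a table with at most one partial solution for each small signature. To *enter* a partial solution, store it under each of its small signatures for which no lighter one is stored.

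1. Enter all atoms.
2. For $\ell=2,\dots,|E(K)|$, consider all pairs of table entries whose sizes sum to $\ell$. For each order $\prec^*$ with which they can be joined, enter one such join.
3. Output the set $F$ of the lightest complete partial solution in the table.

For fixed $h$ the algorithm is polynomial. To analyze it, we break an optimal solution into atoms. Let $Z$ be the set of nonterminal vertices of $G_0$ that are in $F^*$.

**Lemma 10.** *There is a spanning tree $T$ of $K$ that contains all spokes and has every vertex of $Z$ as a leaf, with the following property. For $v\ne z$, let $\lambda(v)$ be the terminal on the path in $T$ from $v$ to $z$. Then $\pi(\lambda(u))\le\pi(\lambda(v))$ for every arc $(u,v)$ of $G_0$ not covered by $F^*$.*

**Proof.** The vertices of $Z$ are original vertices, so they are pairwise nonadjacent. The neighbours of each of them form a cycle that avoids $Z$ and $z$. Hence $K'=K-Z-z$ is connected.

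Consider real functions $x$ on $V(K')$ that equal $\pi$ on the terminals and do not decrease along uncovered arcs of $G_0$. The function $\pi$ is one of them. A *plateau* is a maximal connected subgraph of $K'$ on which $x$ is constant. Choose $x$ with the fewest plateaus.

Suppose that a plateau has no terminal. Change its value to the nearest value taken by a vertex adjacent to it. This preserves all the inequalities and reduces the number of plateaus, a contradiction. Since $\pi$ is injective, each plateau therefore has exactly one terminal.

Let $T$ consist of the spokes, a spanning tree of each plateau, and one edge at each vertex of $Z$. Then $x(v)=\pi(\lambda(v))$ on $K'$, and the lemma follows. $\square$

To each spoke $s_i$ we attach the atom with $I=\{i\}$. To each edge $e=(u,v)$ outside $T$ we attach the atom with labelled edge $(e,\lambda(u),\lambda(v))$. In every atom the order is that of $\pi$, and $F$ consists of all the elements of $F^*$ that the atom may use. By the choice of $\pi$ and Lemma 10, these are partial solutions.

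For a set $\mathcal A$ of these atoms, taking unions and ordering by $\pi$ gives a partial solution with components $I(\mathcal A)$, $U(\mathcal A)$, $F(\mathcal A)$ and defect $d(\mathcal A)$. The set of all the atoms has defect zero. Indeed, column $a$ of its defect is $C$ times the tension of the indicator function of $\lambda^{-1}(a)$.

Let $\bar{\mathcal A}$ be the set of the remaining atoms, and put
$$W(\mathcal A)=U(\mathcal A)\cap U(\bar{\mathcal A}),\qquad Y(\mathcal A)=F(\mathcal A)\cap F(\bar{\mathcal A}).$$
If $t_i\in U(\mathcal A)$ and $i\notin I(\mathcal A)$, then $t_i\in W(\mathcal A)$. So these two sets define a signature, which we call the signature of $\mathcal A$.

Let the *width* of $\mathcal A$ be the largest of four numbers: the number of maximal intervals of $I(\mathcal A)$, the sizes of $W(\mathcal A)$ and $Y(\mathcal A)$, and the number of nonzero entries of $d(\mathcal A)$. The width of a disjoint union is at most the sum of the widths. A single atom has width at most $8h$.

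Apply Lemma 4 to $T$, and root the dual tree $D$. Give each atom to one of the two triangles that contain its edge.

**Lemma 11.** *Let $\mathcal T$ consist of a triangle and all its descendants in $D$. The set $\mathcal A$ of atoms given to $\mathcal T$ has width at most $56h^2$.*

**Proof.** We speak of two *sides*: $\mathcal T$ with its atoms, and the other triangles with theirs. A *border edge* has one triangle on each side.

At most one border edge is in $D$, so at most $2h$ border edges are outside $T$. The border has even degree at every vertex. It is therefore the sum modulo 2 of the fundamental cycles of its edges outside $T$.

Let $R$ be the set of vertices on the paths in $T$ from the ends of these edges to $z$. There are at most $4h$ such paths. Thus $R$ contains the ends of all border edges, at most $4h$ terminals, and at most $4h$ vertices of $Z$.

If $v\ne z$ is not in $R$, then all triangles at $v$ are on one side. If a terminal $a$ is not in $R$, then no vertex of the connected set $\lambda^{-1}(a)$ is in $R$. So all triangles that meet this set are on one side. Consequently:

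$(**)$ *For a terminal $a\notin R$, the atom of the spoke at $a$ and all atoms with label $a$ are on one side.*

We now bound the four numbers.

*Intervals.* Call $i$ a *break* if the atoms of $s_i$ and $s_{i+1}$ are on different sides. Then $t_i$ and $t_{i+1}$ lie on different discs, or one of them is in $R$. So there are at most $9h$ breaks.

*The set $W(\mathcal A)$.* A vertex that lies in bags on both sides lies in $Q_i$ for some break $i$, since its bags are consecutive. Any other vertex of $W(\mathcal A)$ is a terminal used as a label on the side opposite to its own bag. By $(**)$ it is in $R$. Hence $|W(\mathcal A)|\le9h(h+1)+4h\le22h^2$.

*The set $Y(\mathcal A)$.* An arc is used by at most one atom. A vertex of $Z$ that is used on both sides is in $R$. A vertex of $\hat G$ lies in the set $U$ of every atom whose set $F$ contains it. Hence $|Y(\mathcal A)|\le|W(\mathcal A)|+4h\le26h^2$.

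*The defect.* Recall that the total defect is zero. By $(**)$, a column $a\notin R$ of $d(\mathcal A)$ receives all of its terms or none, so it is zero. In the same way, the row of a triangle is zero unless one of its edges is a border edge that carries an atom. There are at most $6h$ such edges: $2h$ outside $T$, and $4h$ spokes. So $d(\mathcal A)$ has at most $4h$ nonzero columns and at most $12h+2h$ nonzero rows. $\square$

**Theorem 12.** *If $G_0$ is acyclic and there are no apices, Algorithm 9 computes an optimal feedback set. For fixed $h$ it runs in polynomial time.*

**Proof.** Call a nonempty set $\mathcal A$ of atoms *reached* if the table stores, under the signature of $\mathcal A$, a partial solution of weight at most $w(F(\mathcal A))$. Single atoms are reached in Step 1.

Suppose that $\mathcal A_1$ and $\mathcal A_2$ are disjoint and reached, and that their union $\mathcal A$ has width at most $k$. We show that $\mathcal A$ is reached. Write $W_j=W(\mathcal A_j)$ and $Y_j=Y(\mathcal A_j)$.

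We have $U(\mathcal A_1)\cap U(\mathcal A_2)\subseteq W_1\cap W_2$. So the two stored solutions can be joined, with $\prec^*$ given by $\pi$. Since $W(\mathcal A)\subseteq W_1\cup W_2$ and $Y(\mathcal A)\subseteq Y_1\cup Y_2$, the join has the signature of $\mathcal A$.

The stored sets $F_1$ and $F_2$ both contain $Y_1\cap Y_2=F(\mathcal A_1)\cap F(\mathcal A_2)$. Therefore
$$w(F_1\cup F_2)\le w(F(\mathcal A_1))+w(F(\mathcal A_2))-w(Y_1\cap Y_2)=w(F(\mathcal A)),$$
and $\mathcal A$ is reached.

The atoms of a subtree of $D$ are those of at most three smaller subtrees, together with at most three single atoms. By Lemma 11, each union of some of these six sets has width at most $6\cdot56h^2=k$. By induction on $D$, the set of all atoms is reached.

Thus the table contains a complete partial solution of weight at most $w(F^*)$. By Lemma 8, the output is a feedback set. $\square$

## 6. Excluded minors

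We can now supply the approximation that Algorithm 2 needs for the torsos. Let $G$ be an instance whose underlying graph is a subgraph of a graph with a given $h$-almost embedding. Loops and parallel arcs can be added to the drawing or to the vortices, and missing vertices can be added as isolated ones.

**Algorithm 13.**

1. For each apex $v$, find a lightest set of elements that meets all directed cycles through $v$. This is either $\{v\}$ or a minimum cut between the arcs leaving $v$ and the arcs entering it. Then delete the apices.
2. Find a feedback set of $G_0$ by Corollary 7, and delete the arcs that it covers.
3. If there are vortices, apply Algorithm 9 to the remaining instance. Output the union of all the sets found.

**Theorem 14.** *For every graph $H$ there are a constant $C_H$ and a polynomial algorithm with the following property. Given a digraph with nonnegative arc weights whose underlying graph has no $H$ minor, it finds a feedback arc set of weight at most $C_H$ times the minimum. The same holds for feedback vertex sets with nonnegative vertex weights.*

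**Proof.** Let $h$ be as in Theorem 1, and consider Algorithm 13. Each of the at most $h$ sets in Step 1 has weight at most $OPT$. The set in Step 2 has weight $O(h)\,OPT$. After Step 2 the graph $G_0$ is acyclic, so by Theorem 12 the set in Step 3 has weight at most $OPT$.

Every directed cycle passes through an apex, or has an arc deleted in Step 2, or is still present in Step 3. In each case it meets the output. Thus Algorithm 13 is an $O(h)$-approximation.

Now run Algorithm 2 on the decomposition of Theorem 1, using Algorithm 13 for the instances $L_r$. By Theorem 3, we may take $C_H=O(h^34^h)$. $\square$

For arc weights, the proof does not use [22]. It needs only the structure theorem and the algorithms for minimum cuts and dijoins.

It is shown in [17] that directed feedback vertex set is NP-hard to approximate within any constant factor. Splitting vertices transfers this to arcs [8]. Since every other minor-closed class excludes some graph, we obtain the following.

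**Corollary 15.** *Assume $\mathrm P\ne\mathrm{NP}$ and the hardness theorem of [17]. Restrict the underlying graph to a minor-closed class. Then weighted feedback arc set has a polynomial constant-factor approximation if and only if the class is not the class of all graphs. The same holds for weighted feedback vertex set.*

The proof of Theorem 3 compares the output with an integral optimum. The next example shows that the usual fractional optimum could not serve instead. In that relaxation the arcs receive nonnegative lengths, every directed cycle must have length at least 1, and the weighted total length is minimized.

**Example 16.** Fix $p\ge2$. Let $\Gamma_0$ be a single *light* arc $(s,t)$ of weight 1. To form $\Gamma_j$, take $p$ disjoint copies of $\Gamma_{j-1}$, with ends $s_i,t_i$, and two new ends $s,t$. Add *heavy* arcs $(s,s_i)$, $(t_i,t)$ and $(t_i,s_{i+1})$, with indices modulo $p$, each of weight $p^p$.

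These graphs are obtained by gluing, along edges, subgraphs of a cycle with two additional vertices. So their treewidth is at most 4, and they have no $K_6$ minor.

Every path from $s$ to $t$ contains a light arc, and hence every directed cycle contains at least $p$ of them. Giving length $1/p$ to each light arc of $\Gamma_p$ is a fractional solution of value $p^{p-1}$.

A feedback arc set of $\Gamma_j$ without heavy arcs must separate $s_i$ from $t_i$ in some copy. This requires all the light arcs of that copy, since each lies on a path from $s_i$ to $t_i$ whose other arcs are heavy. By induction, at most $(p-1)^j$ light arcs remain. Thus, for $\Gamma_p$,
$$OPT\ge p^p-(p-1)^p\ge(1-1/e)\,p^p .$$
The ratio of the two optima is $\Omega(p)=\Omega(\log n/\log\log n)$.
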